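\documentclass[11pt, onecolumn]{article}
\usepackage[height=22cm,width=17.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bbm,cite}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\def\pbb{\mathbb{P}}

\begin{document}

\title{On the Identifiability of Mixtures of Product Measures:\\ A Counting Proof of the $2K-1$ Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mixtures of $K$ product measures on a finite product space are considered. Tahmasebi, Motahari and Maddah-Ali proved that such a mixture is identifiable when it has $2K-1$ strongly separable variables, and that no smaller number suffices. In this paper, we give a short and self-contained proof of their theorem. We read each mixture component as a word whose letters are its marginals. One test function shows that every true component has a component of any competing mixture within Hamming distance $K-1$. The Hamming balls of this radius are disjoint, so the components of the two mixtures are paired off, and the same test function shows that paired components and their weights are equal. The proof needs no induction on $K$, no reduction to binary variables, no ranks or eigenvectors, and no uniqueness theorem for tensors. It also shows that $2K-1$ weakly separable variables suffice.
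\end{abstract}

\section{Introduction}

A population made up of $K$ hidden classes is described by a finite mixture
\begin{align*}
\pbb=\sum_{k=1}^K w_k\pbb_k ,
\end{align*}
in which class $k$ has proportion $w_k$ and law $\pbb_k$. Data can reveal only $\pbb$. Estimating the classes therefore makes sense only if $\pbb$ determines the pairs $(w_k,\pbb_k)$ up to their order, that is, if the model is identifiable. In this paper, each $\pbb_k$ is the joint law of $L$ independent variables with $M$ states each.

For this model, Allman, Matias and Rhodes \cite{AMR} showed that almost all parameters are identifiable once $L\ge 2\lceil\log_M K\rceil+1$. Tahmasebi, Motahari and Maddah-Ali \cite{TMM} found a criterion with no exceptional set. They call a variable \textit{strongly separable} if each of its states has $K$ different probabilities in the $K$ classes, and \textit{weakly separable} if at least one state does. Their main theorem says that $2K-1$ strongly separable variables guarantee identifiability and that fewer do not. They also show that $2K$ weakly separable variables are enough. The number $2K-1$ had appeared earlier for identically distributed variables \cite{Teicher,VS}.

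We know of three routes to this theorem. The original one \cite{TMM} encodes a binary model by a polynomial, runs an induction on $K$ with two cases, and then treats larger state spaces by comparing several binary projections. The second, described for binary variables by Gordon, Jahn, Mazaheri, Rabani and Schulman \cite[Section 3.1]{GJMRS}, divides the separable variables into groups of sizes $K-1$, $K-1$ and $1$. One shows that the two large groups give matrices of rank $K$, applies simultaneous diagonalization \cite{LRA}, and solves linear systems for the parameters. The third is to quote Kruskal's uniqueness theorem \cite{Kruskal} in the form given by Sidiropoulos and Bro \cite{SB}, or its generalization by Lovitz and Petrov \cite{LP}. That deduction is immediate, but the work then lies in the quoted theorem. Its proofs use Kruskal's permutation lemma, ear decompositions of matroids \cite{LP}, algebraic geometry \cite{BL} or spectral methods \cite{Sivan}; see also \cite{Rhodes,BSS}.

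In this paper, we show that counting is enough. Let the distance between two product measures be the number of marginals in which they differ. Our only tool for identifiability is the following observation: a product measure is not a linear combination of product measures whose distances from it are at least $1,2,3,\ldots$, respectively. The theorem follows from this observation, the triangle inequality and the pigeonhole principle. All values of $M$ are handled at once, and the non-separable variables need no extra step.

Several ingredients are familiar. Cancelling unwanted product terms, one in each variable, is the purpose of the substitutions in \cite[Section 4.1]{TMM}, and product test functions are also used in \cite[Section 4]{GJMRS} and \cite[Section 4]{LP}. The disjointness of balls around well-separated words is the basic fact about error-correcting codes \cite{Hamming}. A pigeonhole count like ours, applied to the connected components of a matroid, ends the uniqueness proof in \cite[Section 5]{LP}. What appears to be new is the greedy cancellation along a list ordered by distance, which lets Hamming balls do the matching of components. For the converse we keep the binomial construction of \cite{TMM} and only shorten its verification.

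Section \ref{sec:problem} fixes the model, and Section \ref{sec:results} states the theorems. They are proved in Sections \ref{sec:proof1} and \ref{sec:proof2}. The two lemmas take a few lines each and are proved in the appendices. None of the proofs relies on a cited result.

\textbf{Notation.} We write $[N]=\{1,\ldots,N\}$ and use bold letters for vectors. The indicator of an event $A$ is $\mathbbm{1}\{A\}$. Empty sums equal $0$ and empty products equal $1$.

\section{Problem Statement}\label{sec:problem}

Fix integers $K\ge1$, $L\ge 1$ and $M\ge2$. A \textit{component} is a tuple $F=(\mathbf f_1,\ldots,\mathbf f_L)$ of probability vectors on $[M]$, called its marginals. Zero entries are allowed. Its product measure is
\begin{align*}
\pbb_F(x_1,\ldots,x_L):=\prod_{\ell=1}^L\mathbf f_\ell(x_\ell),\qquad (x_1,\ldots,x_L)\in[M]^L .
\end{align*}
A \textit{mixture model} $(F_{1:K};\mathbf w)$ consists of components $F_k=(\mathbf f_{k1},\ldots,\mathbf f_{kL})$, $k\in[K]$, and positive weights $w_1,\ldots,w_K$ with sum $1$. As in \cite{TMM}, the set of these models is $\Theta_{K,L,M}$, and $\overline\Theta_{K,L,M}$ is the larger set in which weights may vanish.

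\begin{definition}
A model $(F_{1:K};\mathbf w)\in\Theta_{K,L,M}$ is identifiable if, whenever $(G_{1:K};\mathbf z)\in\overline\Theta_{K,L,M}$ satisfies
\begin{align}
\sum_{k=1}^K w_k\pbb_{F_k}=\sum_{j=1}^K z_j\pbb_{G_j},\label{eq:same}
\end{align}
there is a permutation $\pi$ of $[K]$ with $G_{\pi(k)}=F_k$ and $z_{\pi(k)}=w_k$ for all $k\in[K]$.
\end{definition}

\begin{definition}
Variable $\ell$ of a model is strongly separable if the numbers $\mathbf f_{1\ell}(m),\ldots,\mathbf f_{K\ell}(m)$ are pairwise distinct for every $m\in[M]$. It is weakly separable if they are pairwise distinct for some $m\in[M]$.
\end{definition}

These two definitions are those of \cite{TMM}. We need one more.

\begin{definition}
The distance between components $F=(\mathbf f_1,\ldots,\mathbf f_L)$ and $G=(\mathbf g_1,\ldots,\mathbf g_L)$ is
\begin{align*}
d(F,G):=\big|\{\ell\in[L]:\mathbf f_\ell\ne\mathbf g_\ell\}\big| .
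\end{align*}
\end{definition}

\begin{remark}
This is the Hamming distance on words whose letters are probability vectors. In particular, it satisfies the triangle inequality, and $d(F,G)=0$ only if $F=G$.
\end{remark}

\section{Main Results}\label{sec:results}

The first statement is the main theorem of \cite{TMM}.

\begin{theorem}\label{thm:strong}
(Threshold for strongly separable variables) A model in $\Theta_{K,L,M}$ with at least $2K-1$ strongly separable variables is identifiable. Conversely, if $K\ge2$, then for every integer $\overline L$ with $0\le\overline L\le\min(2K-2,L)$, some model in $\Theta_{K,L,M}$ has exactly $\overline L$ strongly separable variables and is not identifiable.
\end{theorem}

\begin{remark}
Nothing is assumed about the competing model in \eqref{eq:same}. It may have repeated components, zero weights and no separable variables. The condition $K\ge2$ in the converse loses nothing, since for $K=1$ all $L\ge 2K-1$ variables are vacuously separable.
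\end{remark}

The same proof covers weak separability.

\begin{theorem}\label{thm:weak}
(Threshold for weakly separable variables) Both parts of Theorem \ref{thm:strong} remain true when ``strongly'' is replaced by ``weakly''.
\end{theorem}

\begin{remark}
Theorem 2 of \cite{TMM} asks for $2K$ weakly separable variables, so Theorem \ref{thm:weak} removes the gap of one variable left there. This improvement can also be deduced from \cite{SB}, and Theorem \ref{thm:distance} below can be deduced from \cite[Theorem 2]{LP}. Our contribution is the proof.
\end{remark}

\section{Proof of Theorem 1}\label{sec:proof1}

We prove sufficiency first, for all $M$ together, and then give the non-identifiable models.

\subsection{Proof of the sufficiency part of Theorem 1}

We begin with the observation announced in the introduction.

\begin{lemma}\label{lem:isolate}
Let $n\ge0$, and let $F,H_1,\ldots,H_n$ be components such that $d(F,H_i)\ge i$ for every $i\in[n]$. Then $\pbb_F$ is not a real linear combination of $\pbb_{H_1},\ldots,\pbb_{H_n}$.
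\end{lemma}

\begin{proof}
See Appendix \ref{app:isolate}.
\end{proof}

Any two components of a model differ at each strongly separable variable. Hence the sufficiency part is a special case of the next theorem.

\begin{theorem}\label{thm:distance}
If $(F_{1:K};\mathbf w)\in\Theta_{K,L,M}$ satisfies $d(F_k,F_{k'})\ge2K-1$ for all $k\ne k'$, then it is identifiable.
\end{theorem}

\begin{proof}
Suppose that \eqref{eq:same} holds, and put
\begin{align*}
N_k:=\{j\in[K]: d(F_k,G_j)\le K-1\},\qquad k\in[K].
\end{align*}
By the triangle inequality, these sets are pairwise disjoint.

\textit{Claim. If $k,j\in[K]$ and $N_k\subseteq\{j\}$, then $G_j=F_k$ and $z_j=w_k$.}

To see this, set $F_k$ aside and list the other $2K-1$ components in \eqref{eq:same} in the order
\begin{align*}
\underbrace{G_j}_{\text{position }1},\qquad
\underbrace{G_{j'}\quad(j'\ne j)}_{\substack{\text{positions }2,\ldots,K\\ \text{distance}\,\ge\,K\text{ from }F_k}},\qquad
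\underbrace{F_{k'}\quad(k'\ne k)}_{\substack{\text{positions }K+1,\ldots,2K-1\\ \text{distance}\,\ge\,2K-1\text{ from }F_k}}.
\end{align*}
The hypothesis of Lemma \ref{lem:isolate}, with $F=F_k$, holds at every position after the first. Since $w_k\ne0$, equation \eqref{eq:same} makes $\pbb_{F_k}$ a linear combination of the product measures of the list. So the hypothesis must fail at the first position, which means that $G_j=F_k$. Now delete the first entry. This only lowers the other positions, so Lemma \ref{lem:isolate} applies to the remaining list. By \eqref{eq:same}, $(w_k-z_j)\pbb_{F_k}$ is a linear combination of the product measures of that list. Hence $z_j=w_k$, and the claim is proved.

No $N_k$ is empty, for otherwise the claim with $j=1$ would give $G_1=F_k$, and so $1\in N_k$. Thus $N_1,\ldots,N_K$ are $K$ disjoint nonempty subsets of $[K]$. It follows that $N_k=\{\pi(k)\}$ for a permutation $\pi$, and the claim gives $G_{\pi(k)}=F_k$ and $z_{\pi(k)}=w_k$ for all $k$.
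\end{proof}

\subsection{Proof of the necessity part of Theorem 1}\label{sec:necessity}

Let $K\ge2$. For $\overline L=0$, take $K$ equal components. No variable is separable in either sense. Uniform and non-uniform weights give the same mixture, so the model is not identifiable.

Now let $1\le\overline L\le\min(2K-2,L)$. As in \cite[Section 4.3]{TMM}, we place binomial weights on alternate terms of an arithmetic progression. The verification is the following classical identity for finite differences.

\begin{lemma}\label{lem:difference}
If $q$ is a real polynomial of degree less than $n$, then $\sum_{i=0}^n(-1)^i\binom ni q(i)=0$.
\end{lemma}

\begin{proof}
See Appendix \ref{app:difference}.
\end{proof}

Let $\mathbf u$ be the uniform probability vector on $[M]$, and let $\mathbf e=(1,0,\ldots,0)$. For $0\le t\le 2K-1$, let $H(t)$ be the component whose first $\overline L$ marginals equal
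\begin{align*}
\mathbf p(t):=\Big(1-\frac t{2K}\Big)\mathbf u+\frac t{2K}\,\mathbf e
\end{align*}
and whose other marginals equal $\mathbf u$. For $k\in[K]$, set
\begin{align*}
F_k=H(2k-2),\quad w_k=\frac{1}{2^{2K-2}}\binom{2K-1}{2k-2},\qquad
G_k=H(2k-1),\quad z_k=\frac{1}{2^{2K-2}}\binom{2K-1}{2k-1}.
\end{align*}
Both families of weights are positive and sum to $1$. Since $M\ge2$, every coordinate of $\mathbf p(t)$ is a nonconstant affine function of $t$. Hence the first $\overline L$ variables of $(F_{1:K};\mathbf w)$ are strongly separable, and no $F_k$ equals any $G_j$. The other variables are not even weakly separable.

For each $\mathbf x\in[M]^L$, the probability $\pbb_{H(t)}(\mathbf x)$ is a polynomial in $t$ of degree at most $\overline L<2K-1$. Lemma \ref{lem:difference} therefore gives
\begin{align*}
\sum_{k=1}^K w_k\pbb_{F_k}-\sum_{k=1}^K z_k\pbb_{G_k}
=\frac1{2^{2K-2}}\sum_{i=0}^{2K-1}(-1)^i\binom{2K-1}{i}\pbb_{H(i)}=0 .
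\end{align*}
So $(F_{1:K};\mathbf w)$ is not identifiable, and Theorem \ref{thm:strong} is proved. \qed

\section{Proof of Theorem 2}\label{sec:proof2}

Any two components of a model also differ at each weakly separable variable, so sufficiency follows from Theorem \ref{thm:distance}. The non-identifiable models of Section \ref{sec:necessity} have exactly $\overline L$ weakly separable variables, which gives the converse. \qed

\begin{remark}
The sufficiency proof does not need the state spaces to be finite or equal. For arbitrary measurable state spaces, replace the state $m_i$ in Appendix \ref{app:isolate} by a measurable set to which the two marginals give different masses. Theorem \ref{thm:distance} then holds with the same proof. Applied to identically distributed variables, it recovers the theorem of Vandermeulen and Scott \cite{VS} that groups of $2K-1$ samples identify a mixture of $K$ distinct probability measures.
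\end{remark}

\appendix

\section{Proof of Lemma 1}\label{app:isolate}

Write $F=(\mathbf f_1,\ldots,\mathbf f_L)$ and $H_i=(\mathbf h_{i1},\ldots,\mathbf h_{iL})$. For $i=1,\ldots,n$ in turn, choose a variable $\ell_i\notin\{\ell_1,\ldots,\ell_{i-1}\}$ at which $F$ and $H_i$ differ. This is possible because $d(F,H_i)\ge i$. Choose a state $m_i$ with $\mathbf f_{\ell_i}(m_i)\ne\mathbf h_{i\ell_i}(m_i)$, and define
\begin{align*}
T(x_1,\ldots,x_L):=\prod_{i=1}^n\Big(\mathbbm 1\{x_{\ell_i}=m_i\}-\mathbf h_{i\ell_i}(m_i)\Big).
\end{align*}
The factors depend on different variables, so under a product measure the mean of $T$ is the product of their means. Under $\pbb_{H_i}$ the $i^{\text{th}}$ factor has mean zero, while under $\pbb_F$ no factor has mean zero. Thus $T$ integrates to zero against every linear combination of the $\pbb_{H_i}$, but not against $\pbb_F$. \qed

\section{Proof of Lemma 2}\label{app:difference}

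The operator $(Dq)(t):=q(t)-q(t+1)$ sends constants to zero and lowers the degree of every other polynomial. Hence $D^nq=0$. By the binomial theorem, $(D^nq)(0)$ is the sum in the lemma. \qed

\end{document}
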